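# A Critical Discount Factor for Monotone Policy Search in Interval Dominant Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy (2023) showed that an interval dominance condition, called $\mathcal I$, can replace supermodularity in proving that a Markov decision process (MDP) has a monotone optimal policy. He proposed exploiting this structure in policy search. This paper determines how far that proposal can be carried for discounted MDPs with $A\ge2$ actions. Suppose the multipliers in $\mathcal I$ lie in $[1,\kappa]$, where $\kappa>1$. Local search over monotone policies is then free of suboptimal local optima, throughout the class, if and only if the discount factor is below $1/(\kappa[1-(1-1/\kappa)^A])$. With unrestricted multipliers the critical value is $1/A$, and this value is also exact for gradient search and for a nearly-isotonic penalty. For two actions we prove a lower bound for all algorithms that observe only the expected total rewards of threshold policies. Logarithmically many evaluations in the number of states suffice below the critical value, and linearly many are necessary above it. Finally, $1/A$ is also critical for local search in interval dominant MDPs with TP3 transition matrices and concave costs.

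**Keywords.** MDP, interval dominance, monotone policy, policy search, local optima, lower bounds

## 1 Introduction

Structural results for MDPs give conditions under which some optimal policy is increasing in the state. (Throughout, "increasing" and "decreasing" are meant weakly.) The classical conditions rest on supermodularity (Puterman, 1994; Topkis, 1998). An increasing policy with $A$ actions is specified by $A-1$ thresholds, however many states there are. It is therefore natural to search over thresholds, or to penalize policies that are not monotone.

Building on Quah and Strulovici (2009), Krishnamurthy (2023) replaced supermodularity by the weaker condition $\mathcal I$. A function $\phi(x,a)$ of the state and action satisfies $\mathcal I$ if

$$
\phi(\bar x,a+1)-\phi(\bar x,a)\ \ge\ \alpha_{x,\bar x,a}\,[\phi(x,a+1)-\phi(x,a)],\qquad \bar x>x, \tag{1}
$$

for multipliers $\alpha_{x,\bar x,a}>0$ that increase in $a$. Supermodularity is the case $\alpha\equiv1$. His existence theorem holds for every discount factor and for multipliers of any size. Section 5 of that paper suggests using the resulting structure in policy search, in particular through the nearly-isotonic penalty of Tibshirani et al. (2011) and Mattila et al. (2017).

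However, knowing that an optimal policy is monotone does not ensure that a search among monotone policies will find it. We call a suboptimal policy at which a search method stops a *trap*.

**Main Results.** Our results are expressed through the number

$$
\rho^*(A,\kappa)=\frac{1}{\kappa\,[1-(1-1/\kappa)^A]}, \tag{2}
$$

which falls from $1$ to $1/A$ as $\kappa$ grows from $1$ to $\infty$. Theorems 1–3 concern discounted MDPs that satisfy the hypotheses of Krishnamurthy's Theorem 1.

- Theorem 1 treats multipliers in $[1,\kappa]$. Local search over increasing policies can be trapped exactly when the discount factor $\rho$ is at least $\rho^*(A,\kappa)$. As $\rho\to1$, the trap can earn a vanishing fraction of the optimal reward.
- Theorem 2 treats unrestricted multipliers. Local search, gradient search and penalized search can each be trapped exactly when $\rho>1/A$.
- Theorem 3 treats two actions and $X$ states. The worst-case number of threshold policies that must be evaluated jumps from $O(\log X)$ to order $X$ as $\rho$ crosses $\rho^*(2,\kappa)$.
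- Theorem 4 gives the critical value $1/A$ for local search in Krishnamurthy's second setting, with concave costs and TP3 transition matrices.

The closest earlier work concerns general restricted policy classes. Scherrer and Geist (2013) and Bhandari and Russo (2024) obtain global guarantees when the class is closed, or nearly closed, under policy improvement. Condition $\mathcal I$ does not provide closure, because an increasing policy need not have an increasing value function. Bhandari and Russo also give a two-state example in which the state-independent policies include both an optimal policy and a suboptimal local optimum. DeWeese and Qu (2026) give further examples for restricted classes. Our traps likewise arise from coupling the actions at different states, but they must also satisfy $\mathcal I$ and meet an exact bound. On the positive side, Roy et al. (2022) prove convergence of a threshold-gradient method for a class of admission control models.

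## 2 Background. Interval Dominance and Policy Search

Consider an MDP with states $\{1,\dots,X\}$, actions $\{1,\dots,A\}$, rewards $r(x,a)$, transition matrices $P(a)$ and discount factor $\rho\in(0,1)$. We assume $X,A\ge2$. Write $P_x(a)$ for row $x$ of $P(a)$, and $e_j$ for the $j$-th unit row vector. Define the tail sums

$$F^l_x(a)=\sum_{j>l}P_{xj}(a),\qquad 1\le l<X.$$

The hypotheses of Krishnamurthy (2023, Theorem 1) are as follows.

- **(A1)** $r(x,a)$ is increasing in $x$ for each $a$.
- **(A2)** $F^l_x(a)$ is increasing in $x$ for each $l$ and $a$.
- **(A3)** The reward $r$ and all the functions $(x,a)\mapsto F^l_x(a)$ satisfy (1) with one common family of multipliers.

Here (A3) combines his assumptions (A6)–(A8). Let $\mathcal I(A)$ be the class of such MDPs. Let $\mathcal I(A,\kappa)$ be the subclass in which all multipliers can be chosen in $[1,\kappa]$.

We use the known structural result in the following form.

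**Proposition 1** (Quah and Strulovici, 2009; Krishnamurthy, 2023). *Assume (A3). Let $V$ be increasing and put $Q(x,a)=r(x,a)+\rho P_x(a)V$. Let $x<\bar x$ and $a<b$.*

*(i) If $b$ maximizes $Q(x,\cdot)$ on $\{a,\dots,b\}$, then $Q(\bar x,b)\ge Q(\bar x,a)$.*

*(ii) If $a$ maximizes $Q(\bar x,\cdot)$ on $\{a,\dots,b\}$, then $Q(x,a)\ge Q(x,b)$.*

*In particular, the largest maximizer of $Q(x,\cdot)$ is increasing in $x$.*

**Proof.** The identity

$$P_x(a)V=V(1)+\sum_l F^l_x(a)\,[V(l+1)-V(l)] \tag{3}$$

shows that $Q$ satisfies (1). Put $D_x(i)=Q(x,i+1)-Q(x,i)$ and $\alpha_i=\alpha_{x,\bar x,i}$ for $a\le i<b$. In (i), all tail sums of $D_x$ are nonnegative. Summation by parts gives $\sum_i D_{\bar x}(i)\ge\sum_i\alpha_iD_x(i)\ge0$. In (ii), all initial sums of $D_{\bar x}$ are nonpositive and $1/\alpha_i$ decreases. Hence $\sum_iD_x(i)\le\sum_iD_{\bar x}(i)/\alpha_i\le0$. $\square$

### Search over Monotone Policies

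A stationary policy $\pi$ assigns a distribution $\pi_x$ on actions to each state. Deterministic policies are denoted by $\mu$. Let $V^\pi$ be the value function, and let $Q^\pi(x,a)=r(x,a)+\rho P_x(a)V^\pi$, extended linearly to distributions on actions. A policy is optimal if $V^\pi$ equals the optimal value function $V^*$.

Policy search maximizes $J(\pi)=\sum_x\nu(x)V^\pi(x)$ for fixed weights $\nu(x)>0$. Let $P^\pi$ be the transition matrix under $\pi$. The discounted occupation vector is $d^\pi=\nu(I-\rho P^\pi)^{-1}\ge\nu$. The performance difference identity (Kakade and Langford, 2002) states that

$$J(\pi')-J(\pi)=\sum_x d^{\pi'}(x)\,[Q^\pi(x,\pi'_x)-V^\pi(x)]. \tag{4}$$

The derivative of $J$ at $\pi$ in the direction $\pi'-\pi$ is therefore

$$L(\pi,\pi')=\sum_x d^{\pi}(x)\,[Q^\pi(x,\pi'_x)-V^\pi(x)]. \tag{5}$$

With $\bar\pi_x(a)=\sum_{i>a}\pi_x(i)$, define the convex penalty

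$$R(\pi)=\sum_{x<X}\sum_{a<A}[\bar\pi_x(a)-\bar\pi_{x+1}(a)]_+ .$$

For a deterministic policy, $R(\mu)=\sum_x[\mu(x)-\mu(x+1)]_+$, which is the penalty in Krishnamurthy (2023). For randomized policies with $A=2$, it equals the mean-action penalty of Mattila et al. (2017). The set $\Pi^\uparrow=\{\pi:R(\pi)=0\}$ is the convex hull of the increasing deterministic policies, as one sees by taking a common quantile of all the $\pi_x$.

We consider three methods.

- **(S1) Threshold search** moves between increasing deterministic policies that differ at one state. It stops when no such move increases $J$.
- **(S2) Gradient search** maximizes $J$ on $\Pi^\uparrow$. It stops at $\pi$ when $L(\pi,\pi')\le0$ for all $\pi'\in\Pi^\uparrow$.
- **(S3) Penalized search** maximizes $J-\lambda R$ over all stationary policies, for a fixed $\lambda>0$. It stops when no feasible direction has a positive one-sided derivative.

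With neither a restriction nor a penalty there are no traps, by (4), (5) and Bellman's equation. Every trap below is thus created by the use of monotonicity.

## 3 Limits of Policy Search under Interval Dominance

**Main Result.** The following theorem locates the onset of traps exactly.

**Theorem 1.** *Let $A\ge2$ and $\kappa>1$, and let $\nu$ be any positive weights.*

*(i) If $\rho<\rho^*(A,\kappa)$, threshold search has no trap in any MDP of $\mathcal I(A,\kappa)$.*

*(ii) If $\rho\ge\rho^*(A,\kappa)$, then for every $X\ge A+1$ some MDP in $\mathcal I(A,\kappa)$ with $X$ states and rewards in $[0,1]$ has a trap $\mu$ for threshold search. It satisfies*

$$V^\mu(x)\le2\kappa(1-\rho)\,V^*(x)\quad\text{for all }x .$$

*If $\rho>\rho^*(A,\kappa)$, then $\mu$ is strictly better than every other increasing deterministic policy that differs from it in at most $\lfloor (X-2)/(A-1)\rfloor$ states.*

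*Remark.* Any relaxation $\kappa>1$ of supermodularity admits traps at discount factors close to one. Modest relaxations suffice at ordinary discount factors: $\rho^*(2,1.2)=6/7$ and $\rho^*(3,2)=4/7$.

Throughout this section we write

$$q=1-1/\kappa,\qquad \sigma=1+q+\dots+q^{A-1}=1/\rho^*(A,\kappa).$$

The proof rests on the *expansion* of a policy, defined by

$$
E(\pi)=\max_l\sum_{x<X}G_{xl},\qquad G_{xl}=\sum_a\pi_x(a)\,[F^l_{x+1}(a)-F^l_x(a)] .
$$

By (A2), $G$ is nonnegative. For a constant policy the sum telescopes and is at most one. A policy that changes its action can collect a contribution from each action.

**Proof of Theorem 1.** Part (ii) is proved in Sec. 3.1. For part (i), suppose threshold search stops at $\mu$. Set $\mu(0)=1$ and $\mu(X+1)=A$. By (4),

$$\mu(x)\ \text{ maximizes }\ Q^\mu(x,\cdot)\ \text{ on }\ \{\mu(x-1),\dots,\mu(x+1)\}. \tag{6}$$

In particular, $Q^\mu(x+1,\mu(x))\le V^\mu(x+1)$. Lemma 2(i) below gives $\rho E(\mu)\le\rho\sigma<1$. Hence $V^\mu$ is increasing by Lemma 1 below, and Proposition 1 applies to $Q^\mu$.

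We claim that $\mu(x)$ maximizes $Q^\mu(x,\cdot)$ on $\{1,\dots,\mu(x)\}$. For $x=1$ this follows from (6). If it holds at $x$, Proposition 1(i) gives $Q^\mu(x+1,\mu(x))\ge Q^\mu(x+1,a)$ for all $a<\mu(x)$. Together with (6), this proves the claim at $x+1$.

The same induction downward from $X$, using Proposition 1(ii), shows that $\mu(x)$ maximizes $Q^\mu(x,\cdot)$ on $\{\mu(x),\dots,A\}$. So $V^\mu$ solves Bellman's equation and $\mu$ is optimal. $\square$

The first lemma uses the classical fact that a stochastically monotone matrix acts on increments through a nonnegative matrix (Keilson and Kester, 1977).

**Lemma 1.** *Assume (A1) and (A2). If $\rho E(\pi)<1$ and $Q^\pi(x+1,\pi_x)\le V^\pi(x+1)$ for all $x<X$, then $V^\pi$ is increasing.*

**Proof.** Put $u_x=V^\pi(x+1)-V^\pi(x)$. The hypothesis, (A1) and (3) give

$$u_x\ \ge\ Q^\pi(x+1,\pi_x)-Q^\pi(x,\pi_x)\ \ge\ \rho\sum_lG_{xl}u_l .$$

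So the negative parts $n_x=[-u_x]_+$ satisfy $n\le\rho Gn$. Summing over $x$ gives $\sum_xn_x\le\rho E(\pi)\sum_xn_x$. Hence $n=0$. $\square$

The second lemma produces the constant (2).

**Lemma 2.** *(i) In $\mathcal I(A,\kappa)$, every increasing deterministic policy has $E(\mu)\le\sigma$.*

*(ii) In $\mathcal I(A)$, every policy has $E(\pi)<A$.*

**Proof.** Fix $l$ and drop it from the notation for $F$. Put $K_x(a)=F_x(a)-F_x(a+1)$ and $\alpha_{x,x,a}=1$. By (A3),

$$K_{\bar x}(a)\le\alpha_{x,\bar x,a}K_x(a),\qquad \bar x\ge x. \tag{7}$$

(i) Let $\theta_a=1+\#\{x<X:\mu(x)\le a\}$, so that $1=\theta_0\le\theta_1\le\dots\le\theta_A=X$. Telescoping over the states that use each action gives

$$
\sum_xG_{xl}=\sum_{a=1}^A[F_{\theta_a}(a)-F_{\theta_{a-1}}(a)]=F_X(A)-F_1(1)+\sum_{a<A}K_{\theta_a}(a). \tag{8}
$$

Put $y_a=1-F_1(a)\in[0,1]$, so that $K_1(a)=y_{a+1}-y_a$. For $a<A$, let $\beta_a=\max_{1\le i\le a}\alpha_{1,\theta_i,i}$. These numbers increase in $a$ and lie in $[1,\kappa]$. We claim that

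$$K_{\theta_a}(a)\le y_{a+1}\qquad\text{and}\qquad K_{\theta_a}(a)\le\beta_a\,(y_{a+1}-y_a). \tag{9}$$

The first bound holds because $F_{\theta_a}(a)\le1$ and $F_{\theta_a}(a+1)\ge F_1(a+1)$. If $K_1(a)\ge0$, the second follows directly from (7).

Suppose instead that $K_1(a)<0$. Choose $i\le a$ with $\beta_a=\alpha_{1,\theta_i,i}$. Since the multipliers increase in the action,

$$K_{\theta_i}(a)\le\alpha_{1,\theta_i,a}K_1(a)\le\beta_aK_1(a)<0 .$$

Since $\theta_a\ge\theta_i$ and the multipliers are at least one, (7) now gives $K_{\theta_a}(a)\le K_{\theta_i}(a)$. This proves (9).

Define $s_1=1$ and $s_{a+1}=1+(1-1/\beta_a)s_a$. Then $1\le s_a\le\beta_a$ for $a<A$, because $s_a\le\beta_a$ implies $s_{a+1}\le\beta_a$. We may therefore average the two bounds in (9) with weights $1-s_a/\beta_a$ and $s_a/\beta_a$. The result is

$$K_{\theta_a}(a)\le s_{a+1}y_{a+1}-s_ay_a .$$

Since $F_X(A)-F_1(1)\le s_1y_1$, the sum (8) is at most $s_Ay_A\le s_A$. Finally, $s_{a+1}\le1+qs_a$ gives $s_A\le\sigma$.

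(ii) By (A2), $\sum_xG_{xl}\le\sum_a[F_X(a)-F_1(a)]\le A$. If the last inequality is strict, we are done. Otherwise $F_1(a)=0$ and $F_X(a)=1$ for all $a$, so $K_1=K_X=0$. Applying (7) to the pairs $(1,x)$ and $(x,X)$ gives $K_x=0$ for every $x$. Then $F_x(a)$ does not depend on $a$, and $\sum_xG_{xl}=1<A$. $\square$

### 3.1 Example 1. Traps at and above the Critical Discount Factor

This example proves Theorem 1(ii). It is designed so that both bounds in (9) are equalities. Its transition matrices have rank two, like those in Krishnamurthy (2023, Sec. 3.2).

Split the states into consecutive blocks $B_1=\{1\},B_2,\dots,B_A,B_{A+1}=\{X\}$. Give each of $B_2,\dots,B_A$ at least $n=\lfloor(X-2)/(A-1)\rfloor$ states. Put

$$y_a=q^{A-a},\qquad t=\frac{1-\rho y_1}{\sigma-y_1}.$$

For $x\in B_b$, define

$$
r(x,a)=r_a=t\sum_{i>a}y_i,\qquad
P_x(a)=\begin{cases}y_ae_1+(1-y_a)e_X,& a\ge b,\\ e_X,& a<b.\end{cases} \tag{10}
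$$

The rewards decrease strictly from $r_1=1-\rho y_1$ to $r_A=0$.

*The assumptions hold.* (A1) and (A2) are immediate. For $x\in B_b$ and every $l$,

$$
K_x(a)=\begin{cases}y_{a+1}/\kappa,& b\le a,\\ y_{a+1},& b=a+1,\\ 0,& b>a+1.\end{cases}
$$

So (7) holds with $\alpha\equiv\kappa$. The reward differences are negative and independent of $x$, so they satisfy (1) with the same multiplier. Thus the MDP lies in $\mathcal I(A,\kappa)$.

*The trap.* Let $\mu=b$ on $B_b$ for $b\le A$, and let $\mu(X)=A$. Then $V^\mu(X)=0$ and $V^\mu(1)=r_1/(1-\rho y_1)=1$. Hence, for $x\in B_b$,

$$Q^\mu(x,a)=r_a+\rho y_a\mathbf 1\{a\ge b\}.$$

It follows that

$$
\begin{aligned}
Q^\mu(x,b)-Q^\mu(x,b-1)&=y_b(\rho-t), && 2\le b\le A,\\
Q^\mu(x,a)-Q^\mu(x,a+1)&=y_{a+1}(t-\rho/\kappa), && b\le a<A .
\end{aligned} \tag{11}
$$

The first line has the sign of $\rho\sigma-1$. The second is positive, because $\sigma-y_1=\kappa(1-y_1)$ implies $t>1/\kappa$. So if $\rho\ge\rho^*(A,\kappa)$, then

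$$Q^\mu(x,a)\le V^\mu(x)\qquad\text{for } x\in B_b,\ a\ge b-1 . \tag{12}$$

This includes $b=A+1$, where the only such action is $A$. If $\rho>\rho^*(A,\kappa)$, inequality (12) is strict whenever $a\ne\mu(x)$.

Suppose an increasing policy uses an action $a\le b-2$ at some $x\in B_b$. It then differs from $\mu$ at $x$ and on all of $B_{b-1}$, hence in more than $n$ states. So an increasing policy that differs from $\mu$ in at most $n$ states uses only actions covered by (12). By (4), it is no better than $\mu$. If it is distinct from $\mu$ and $\rho>\rho^*(A,\kappa)$, it is strictly worse.

Finally, always choosing action 1 earns the largest reward at every step. Therefore $V^*=r_1/(1-\rho)\ge1/(\kappa(1-\rho))$. On the other hand, $V^\mu(X)=0$ and $V^\mu\le2$. This completes the proof of Theorem 1. $\square$

*Remark.* Monotonicity locks the top state into the worst action, which makes that state less valuable than the bottom state. The middle states then prefer costly actions that push the state down. Their preference keeps the top state locked.

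### 3.2 Example 2. Gradient Search and the Nearly-Isotonic Penalty

Gradient methods can change the policy at all states at once, so they might be expected to escape such traps. On the full class $\mathcal I(A)$, however, all three methods have the same critical discount factor.

**Theorem 2.** *Let $A\ge2$ and $\lambda>0$.*

*(i) If $\rho\le1/A$, none of (S1), (S2), (S3) has a trap in any MDP of $\mathcal I(A)$, for any positive weights.*

*(ii) If $\rho>1/A$, some MDP in $\mathcal I(A)$ with $\nu\equiv1$ has a suboptimal policy that is a strict local maximizer for all three methods.*

**Proof.** (i) Lemma 2(ii) gives $\rho E(\pi)<1$ for every $\pi$. For (S1), the proof of Theorem 1(i) now applies unchanged.

Suppose (S2) or (S3) stops at $\pi$. Since $R$ is convex, in either case

$$R(\pi')\le R(\pi)\quad\Longrightarrow\quad L(\pi,\pi')\le0. \tag{13}$$

Replacing $\pi_{x+1}$ by $\pi_x$ does not increase $R$, because $[u+v]_+\le[u]_++[v]_+$. So (13) and (5) give $Q^\pi(x+1,\pi_x)\le V^\pi(x+1)$. By Lemma 1, $V^\pi$ is increasing.

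By Proposition 1, some increasing policy $\mu$ maximizes $Q^\pi(x,\cdot)$ at every state. Every term of $L(\pi,\mu)$ is nonnegative, while $L(\pi,\mu)\le0$ by (13). So every term vanishes and $V^\pi$ solves Bellman's equation.

(ii) We use the model (10) with unequal block sizes $n_b=|B_b|$. Put $\delta=(\rho A-1)/(2(A-1))>0$. Choose $n_A,n_{A-1},\dots,n_2$, in that order, so that

$$\delta n_b>\frac{2}{1-\rho}+\sum_{b<i\le A}n_i . \tag{14}$$

As $\kappa\to\infty$, we have $y_a\to1$ and $\rho-t\to2\delta$. Also, under $\mu$ the probability of entering $X$ from another state tends to zero, so $d^\mu(X)\to1/(1-\rho)$. Fix $\kappa$ so large that $y_b(\rho-t)\ge\delta$ for all $b$ and $d^\mu(X)\le2/(1-\rho)$. Then $\mu$ is a strict local maximizer for (S1), as in Example 1. No transition enters $B_2,\dots,B_A$, so $d^\mu=1$ on these blocks.

We show that $L(\mu,\mu')<0$ for every increasing deterministic $\mu'\ne\mu$. If $\mu'\ge b-1$ on every $B_b$, this follows from the strict form of (12). Otherwise, let $B_b$ be the first block that contains a state with $\mu'\le b-2$. Then $b\ge3$, and $\mu'=b-2$ on all of $B_{b-1}$. Consider the terms of (5).

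- The blocks before $B_{b-1}$ contribute at most zero, by (12).
- The block $B_{b-1}$ contributes at most $-\delta n_{b-1}$, by (11).
- The later blocks contribute at most $\sum_{b\le i\le A}n_i+2/(1-\rho)$, because $Q^\mu(x,a)-V^\mu(x)\le r_1\le1$ everywhere.

The total is negative by (14).

Measure distances between policies in the maximum norm of the coordinates $\bar\pi_x(a)$. Since $\Pi^\uparrow$ is the convex hull of the finitely many increasing deterministic policies, there is a $c>0$ with $L(\mu,\pi)\le-c\|\pi-\mu\|$ on $\Pi^\uparrow$. As $J$ is smooth, $\mu$ is a strict local maximizer for (S2).

For (S3) we use the standard exact penalty argument. Let $M$ be a Lipschitz constant for $J$. Multiplying all rewards by a small positive number preserves the conclusions above and makes $M<\lambda$. Given $\pi$, let $\pi^\uparrow\in\Pi^\uparrow$ be the policy with coordinates $\max_{z\le x}\bar\pi_z(a)$. Then $\|\pi^\uparrow-\pi\|\le R(\pi)$, so

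$$J(\pi)-\lambda R(\pi)\le J(\pi^\uparrow)-(\lambda-M)R(\pi).$$

If $\pi\ne\mu$ is close to $\mu$, then $\pi^\uparrow$ is also close to $\mu$, and either $R(\pi)>0$ or $\pi^\uparrow=\pi$. In both cases the right side is less than $J(\mu)$. $\square$

### 3.3 Example 3. A Hidden Optimal Threshold

Restarts, random perturbations and long jumps can all escape a local optimum. We now prove a lower bound that allows any such strategy for choosing thresholds.

Let $A=2$ and $\nu\equiv1$. For $\theta\in\{1,\dots,X+1\}$, let $\mu_\theta$ use action 2 exactly at the states $x\ge\theta$. An *evaluation algorithm* knows $X$, $\rho$ and $\kappa$. It adaptively chooses thresholds $\theta$, observes the exact numbers $J(\mu_\theta)$, and finally returns a threshold. It has no other access to the MDP. Note that $\rho^*(2,\kappa)=\kappa/(2\kappa-1)$.

**Theorem 3.** *Let $\kappa>1$.*

*(i) If $\rho<\kappa/(2\kappa-1)$, then $2\lceil\log_2(X+1)\rceil$ evaluations suffice to find an optimal policy in every MDP of $\mathcal I(2,\kappa)$.*

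*(ii) Suppose $\rho>\kappa/(2\kappa-1)$. Put $\eta=\rho(2-1/\kappa)-1$ and $N=\lfloor\eta X/16\rfloor$, and assume $N\ge1$. For every randomized algorithm making at most $n$ evaluations, there is an MDP in $\mathcal I(2,\kappa)$ with $X$ states and rewards in $[-32/\eta,1]$ on which the returned threshold $\hat\theta$ satisfies*

$$\mathbb P\Big(\max_\theta J(\mu_\theta)-J(\mu_{\hat\theta})>\frac{\eta X}{6}\Big)\ \ge\ 1-\frac{n+1}{N}.$$

Thus, for fixed $\rho$ and $\kappa$ above the critical value, trying all $X+1$ thresholds is optimal up to a constant factor. This remains true if an average loss of $\eta/6$ per initial state is tolerated.

**Proof.** (i) Start from the interval $\{1,\dots,X+1\}$. Split it into two halves, evaluate the two adjacent thresholds at the split, and keep the half containing the larger value. Repeat. Each endpoint of the current interval is at least as good as its neighbor outside the interval. After at most $\lceil\log_2(X+1)\rceil$ rounds, one threshold remains and (S1) stops there. It is optimal by Theorem 1(i).

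(ii) Put $H=1/(1-\rho)$ and $\gamma=1-\rho q$. Then

$$\gamma+\eta=\rho,\qquad 0<\eta<1<\gamma H,\qquad \rho>1/2 .$$

For each $h\in\{N+1,\dots,2N\}$, define an MDP $\mathcal M_h$ by $r(x,1)=0$ and the table below. The parameters $p\in(0,1)$ and $\Lambda\ge\gamma$ will be chosen later. Note that $2\le h\le\eta X/8$.

| State | $P_x(1)$ | $P_x(2)$ | $r(x,2)$ |
|---|---|---|---|
| $x=1$ | $qe_1+(1-q)e_h$ | $e_1$ | $-\Lambda$ |
| $1<x<h$ | $e_h$ | $e_1$ | $-\gamma$ |
| $x=h$ | $e_h$ | $e_h$ | $-\gamma$ |
| $x>h$ | $(1-p)e_h+pe_{h+1}$ | $(1-p)e_h+pe_{h+1}$ | $\eta$ |

(A1) and (A2) hold. The difference $F^l_x(1)-F^l_x(2)$ equals $\mathbf 1\{l<h\}/\kappa$ at $x=1$. It equals $\mathbf 1\{l<h\}$ for $1<x<h$, and it vanishes for $x\ge h$. So (A3) holds with $\alpha_{x,\bar x,1}=\kappa$ for $x\le h$ and $\alpha_{x,\bar x,1}=1$ for $x>h$.

We choose $p$ and $\Lambda$ so that, for every $\theta\ne h+1$, the value $J(\mu_\theta)$ equals

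$$
J_0(\theta)=\begin{cases}-\gamma HX,&\theta=1,\\ \eta\,(X+1-\theta),&\theta\ge2.\end{cases}
$$

This function does not depend on $h$.

*Case $\theta\ge h+2$.* The value function vanishes on $\{1,\dots,h+1\}$, and every transition enters this set. Hence $J(\mu_\theta)=\eta(X+1-\theta)$.

*Case $2\le\theta\le h$.* Here $V(h)=-\gamma H$ and $V(1)=1-\gamma H$. The other values are

$$
V(x)=-\rho\gamma H+\eta\mathbf 1\{x\ge\theta\}\quad(1<x<h),\qquad V(x)=\eta+\rho U(p)\quad(x>h),
$$

where

$$U(p)=\frac{p\eta-(1-p)\gamma H}{1-\rho p}.$$

Summing over the states gives

$$J(\mu_\theta)=\eta(X+1-\theta)+(X-h)\rho U(p)-Z,\qquad Z=\eta-1+2\gamma H+(h-2)\rho\gamma H .$$

We have $U(0)<0$ and $U(1)=\eta H$. Moreover,

$$0<Z\le h\gamma H\le\eta X\rho H/8<(X-h)\rho\,U(1).$$

So there is a $p\in(0,1)$, independent of $\theta$, with $(X-h)\rho U(p)=Z$. Fix this $p$. Since $U(p)>0$ and $\gamma H>\eta$, we have $p>1/2$.

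*Case $\theta=1$.* This is the only case in which $\Lambda$ matters. For $\Lambda=\gamma$, all rewards are at least $-\gamma$, so $J(\mu_1)\ge-\gamma HX$. For general $\Lambda\ge\gamma$,

$$J(\mu_1)\le-(h-1)\rho\Lambda H+\eta HX .$$

By continuity, some $\Lambda\ge\gamma$ gives $J(\mu_1)=-\gamma HX$. The displayed bound and $\gamma+\eta=\rho$ show that this value satisfies $\Lambda\le X/(h-1)\le X/N\le32/\eta$.

*The remaining threshold $\theta=h+1$.* The value is $0$ for $x\le h$ and $\eta/(1-\rho p)>4\eta/3$ for $x>h$. Hence

$$J(\mu_{h+1})>\frac{7X}{8}\cdot\frac{4\eta}{3}=\frac{7\eta X}{6}.$$

Since $J_0<\eta X$, every other threshold loses more than $\eta X/6$.

Now fix the algorithm's random choices and answer its queries using $J_0$. Its queries and its output involve at most $n+1$ thresholds. If $h+1$ is not among them, the algorithm behaves identically on $\mathcal M_h$ and loses more than $\eta X/6$. This happens for at least $N-n-1$ values of $h$. Averaging over the random choices and over $h$ proves the claim. $\square$

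## 4 Example 4. Traps with Concave Costs and TP3 Transition Matrices

Krishnamurthy's second theorem uses concavity and second order stochastic dominance. In this section we minimize costs $c(x,a)$, so $V^\mu$, $Q^\mu$ and $J$ refer to costs. Threshold search runs over decreasing policies. The assumptions are as follows.

- **(C1)** $c(x,a)$ is increasing and concave in $x$.
- **(C2)** Each $P(a)$ is TP3, meaning that all its minors of order at most three are nonnegative. Also, $\sum_jjP_{xj}(a)$ is increasing and concave in $x$.
- **(C3)** Inequality (1) holds for $c$, and for $(x,a)\mapsto P_x(a)f$ whenever $f$ is increasing and concave, with common positive multipliers that are decreasing in $a$.

By Krishnamurthy (2023, Lemma 1), (C2) implies that $P(a)$ maps increasing concave vectors to increasing concave vectors.

*Remark.* The arXiv version of that paper takes the multipliers in (C3) to be increasing in $a$. For minimization the direction must be reversed. To see this, take two states, identical transition rows for all states and actions, and costs $c(1,\cdot)=(0,2,1)$ and $c(2,\cdot)=(2,4,1)$. The multipliers $(1,3)$ satisfy (1), yet the only optimal policy is $(1,3)$, which is not decreasing. The trap below has constant multipliers, so it satisfies either version.

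**Theorem 4.** *Let $A\ge2$, and let $\nu$ be any positive weights.*

*(i) If $\rho\le1/A$, threshold search has no trap in any MDP satisfying (C1)–(C3).*

*(ii) If $\rho>1/A$, it has a trap in some such MDP.*

**Proof.** (i) For a vector $f$, define

$$v_l(f)=2f(l+1)-f(l)-f(l+2)\quad(1\le l\le X-2),\qquad v_{X-1}(f)=f(X)-f(X-1).$$

Then $f$ is increasing and concave exactly when all $v_l(f)\ge0$. With $g_m(j)=\min\{j-1,m\}$, we have

$$f=f(1)+\sum_mv_m(f)\,g_m,\qquad \sum_l l\,v_l(f)=f(X)-f(1). \tag{15}$$

Suppose threshold search stops at $\mu$. Copying the action of an adjacent state keeps a policy decreasing. So (4) gives $V^\mu(z)\le Q^\mu(z,\mu(x))$ for adjacent states $z$ and $x$. With (C1) and (15), this yields

$$v_l(V^\mu)\ \ge\ v_l\big(Q^\mu(\cdot,\mu(l+1))\big)\ \ge\ \rho\sum_m\Gamma_{lm}\,v_m(V^\mu),$$

where $\Gamma_{lm}=v_l\big(P(\mu(l+1))\,g_m\big)$. Every $v_l(P(a)g_m)$ is nonnegative by (C2). So (15) gives

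$$\sum_l l\,\Gamma_{lm}\le\sum_a[P_X(a)g_m-P_1(a)g_m]\le Am .$$

If the last inequality is an equality, then $P_1(a)g_m=0$ and $P_X(a)g_m=m$ for all $a$. As in Lemma 2(ii), (C3) then forces $P(a)g_m$ to be independent of $a$, and the left side equals $m$. Thus $\sum_ll\,\Gamma_{lm}<Am$ in all cases.

The negative parts $n_l=[-v_l(V^\mu)]_+$ satisfy $n\le\rho\Gamma n$. If $n\ne0$, we get $\sum_ll\,n_l<\rho A\sum_mm\,n_m$, which is impossible for $\rho\le1/A$. So $V^\mu$ is increasing and concave.

By (C3), the function $-Q^\mu(X+1-x,a)$ satisfies (1) with the reciprocal multipliers, which increase in $a$. The proof of Proposition 1 needs only this property. The two inductions in the proof of Theorem 1 therefore show that $\mu$ is optimal.

(ii) Take an integer $M>A$. Put $k_a=M^{A-a}$, $\omega_a=1-(A-a)/M$ and $X=k_1+1$. Define

$$
\Delta_{x,a}=\omega_a\min\{(x-1)/k_a,\,1\},\qquad P_x(a)=(1-\Delta_{x,a})e_1+\Delta_{x,a}e_X,
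$$

$$
c(x,a)=(a-1)t,\qquad t=\frac{1-\rho\omega_1}{A-1}.
$$

(C1) is immediate. (C2) holds because $P(a)$ has two nonzero columns and $\Delta_{x,a}$ is increasing and concave in $x$. The difference $D_x(a)=\Delta_{x,a+1}-\Delta_{x,a}$ vanishes at $x=1$ and lies in $(0,1]$ for $x\ge2$. So (C3) holds with the constant multiplier $\min_{x\ge2,\,a<A}D_x(a)$.

Every policy with $\mu(1)=A$ and $\mu(X)=1$ satisfies

$$V^\mu(1)-V^\mu(X)=\frac{(A-1)t}{1-\rho\omega_1}=1.$$

For such a policy,

$$Q^\mu(x,a+1)-Q^\mu(x,a)=t-\rho D_x(a). \tag{16}$$

As $M\to\infty$, we have $D_{k_{a+1}+1}(a)\to1$ and $D_{k_a+1}(a)\to0$. Also $t\to(1-\rho)/(A-1)$, which lies in $(0,\rho)$ because $\rho>1/A$. Fix $M$ so large that, for every $a<A$, (16) is negative at $x=k_{a+1}+1$ and positive at $x=k_a+1$.

Let $\theta_a$ be the first state after $k_{a+1}+1$ at which (16) is nonnegative. Then $k_{a+1}+1<\theta_a\le k_a+1$, so $2<\theta_{A-1}<\dots<\theta_1\le X$. Let $\mu$ start with action $A$ and drop from $a+1$ to $a$ at state $\theta_a$.

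The only moves available at $\mu$ lower the action by one at some $\theta_a-1$, or raise it by one at some $\theta_a$. By (16) and (4), none of them reduces $J$. Yet $V^\mu(1)>0$, while always choosing action 1 costs nothing. So $\mu$ is a trap. $\square$

## 5 Summary and Discussion

*Summary.* Interval dominance yields a monotone optimal policy at every discount factor, but it guarantees successful monotone policy search only up to a critical one. For threshold search with multipliers in $[1,\kappa]$, the critical value is (2). With unrestricted multipliers it is $1/A$ for all three methods, and also for threshold search in the concave setting. For two actions, crossing the critical value changes the worst-case number of threshold evaluations from at most logarithmic to linear.

*Discussion 1. Scope of the Lower Bounds.* These are worst-case results about stationary policies. An individual model can be better behaved. The proof of Theorem 1 excludes traps for threshold search in any MDP of $\mathcal I(A)$ in which $\rho E(\mu)<1$ for all increasing $\mu$. Theorem 3 does not restrict algorithms that observe transitions, gradients or whole value functions. Theorem 2 does not contradict the convergence of the algorithm of Mattila et al. (2017), which interleaves linear programming steps and lets the penalized steps fade out. It shows that a fixed penalty alone cannot guarantee convergence to an optimal policy under $\mathcal I$.

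*Discussion 2. Open Cases.* Lemma 2(i) extends to $\Pi^\uparrow$ by convexity, so the proof of Theorem 2(i) also excludes traps for gradient search on $\mathcal I(A,\kappa)$ when $\rho<\rho^*(A,\kappa)$. We have shown this bound to be sharp for gradient search only in the limit $\kappa\to\infty$. The exact value for finite $\kappa$ remains open, as does the critical value for the mean-action penalty when $A\ge3$.

## References

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5), 2024. arXiv:1906.01786.

A. DeWeese and G. Qu. Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. arXiv:2605.10909, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

J. Keilson and A. Kester. Monotone matrices and monotone Markov processes. *Stochastic Processes and their Applications*, 5(3):231–241, 1977.

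V. Krishnamurthy. Interval dominance based structural results for Markov decision process. *Automatica*, 153:111024, 2023. Numbering follows arXiv:2203.10618.

R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg. Computing monotone policies for Markov decision processes: a nearly-isotonic penalty approach. *IFAC-PapersOnLine*, 50(1):8429–8434, 2017.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

J. Quah and B. Strulovici. Comparative statics, informativeness, and the interval dominance order. *Econometrica*, 77(6):1949–1992, 2009.

A. Roy, V. Borkar, A. Karandikar, and P. Chaporkar. Online reinforcement learning of optimal threshold policies for Markov decision processes. *IEEE Transactions on Automatic Control*, 67(7), 2022. arXiv:1912.10325.

B. Scherrer and M. Geist. Policy search: Any local optimum enjoys a global performance guarantee. arXiv:1306.1520, 2013.

R. J. Tibshirani, H. Hoefling, and R. Tibshirani. Nearly-isotonic regression. *Technometrics*, 53(1):54–61, 2011.

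D. M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.
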